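\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\FF{{\mathbb{F}}}

\title[The No Show Paradox and Euclidean space]{Topological aggregation,\\ the No Show Paradox and Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\cite{Cheze} has shown that continuous aggregation rules on a sphere cannot satisfy the strict Participation Condition. We look for the spaces where this No Show Paradox can be avoided. A connected manifold without boundary, or a connected polyhedron without free faces, carries a proper metric and continuous rules satisfying strict participation, Pareto optimality and overwhelming majority if and only if it is homeomorphic to a Euclidean space. With unanimity in place of the last two conditions, we give a local obstruction valid for every polyhedron and every metric, and a complete answer for compact connected polyhedra of dimension at most two.
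\end{abstract}

\maketitle

\section*{Introduction}
The aim of this paper is to find the spaces on which a continuous aggregation rule can give every player a reason to vote. We work in the framework of \cite{Chichilnisky}: a rule for $k$ players is a continuous function from $X^k$ to $X$. The space $X$ has a metric, and each player wants the outcome to be close to his or her own point.

The Participation Condition of \cite{Cheze} says that a player never loses by voting, and gains strictly unless the others already choose his or her point. Its failure is called a No Show Paradox, after the paradox studied in the discrete setting by \cite{FB} and \cite{Moulin}. Ch\`eze has proved that it cannot be avoided on the round sphere $S^n$.\\

An impossibility on spheres calls for a description of the spaces that escape it. For anonymity and unanimity this description is the resolution theorem of \cite{CH}, see also \citep{Eckmann,Weinberger}: a connected locally finite polyhedron has such rules for every number of players if and only if it is contractible. We show that participation has a different and much more rigid answer.

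Our main result, Theorem \ref{thm:main}, concerns connected spaces without boundary, that is, manifolds without boundary and polyhedra without free faces. We allow any metric whose closed balls are compact, and we ask that the rules be Pareto optimal and follow an overwhelming majority. Then \emph{the No Show Paradox can be avoided for some metric if and only if the space is homeomorphic to $\RR^n$}. Under these conditions the paradox therefore occurs on the Whitehead manifold, although this is a contractible open subset of $\RR^3$. Anonymity is not assumed.

The first step, Theorem \ref{thm:local}, uses only unanimity, participation and three players. It says that in a polyhedron, whatever the metric, the reduced Betti numbers of each link add up to at most one. This excludes branching trees, the dunce hat and the cone on a torus, which are all contractible. In Theorem \ref{thm:dim2} we deduce the exact list of the compact connected polyhedra of dimension one or two on which unanimous rules can avoid the paradox for some metric.\\

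The closest earlier results are about one particular rule, the barycenter. \cite{Hotz} have shown that on a book with at least three pages the barycenter can stick to the spine, and \cite{Lammers} have studied this stickiness in spaces with an upper curvature bound. A barycenter that sticks to a point violates the strict part of the Participation Condition. \cite{HL} have obtained a topological obstruction to continuous selections of barycenters on noncontractible Alexandrov spaces.

There are also recognition theorems in metric geometry. \cite{Rolfsen} has characterized cells of low dimension by convexity properties of a metric, and \cite{LN} have characterized the manifolds among spaces with an upper curvature bound. In our results the rule is arbitrary, and the metric need have neither a curvature bound nor geodesics. To our knowledge, topological participation has so far been studied only on spheres.\\

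Strictness is essential. With the weak inequality alone, the barycenter satisfies all our conditions on every proper CAT(0) space. This includes locally finite trees and the manifolds of \cite{DJ}, which are not homeomorphic to $\RR^n$. We do not classify the polyhedra with free faces in dimension three or more, and we do not know whether unanimity can replace Pareto optimality and overwhelming majority in Theorem \ref{thm:main}.\\

Section 1 gives the obstruction for three players, Section 2 the characterization of $\RR^n$, and Section 3 the classification in dimension at most two. The classical results that we use are stated in an appendix and are denoted by $(P_1),\ldots,(P_7)$.

\section{The No Show Paradox with three players}
In this paper $X$ is a connected space with more than one point. It is either a \emph{polyhedron}, that is, the space of a locally finite simplicial complex, or a \emph{manifold}, that is, a metrizable topological manifold without boundary. A metric on $X$ is any metric $d$ inducing its topology. It is \emph{proper} if closed balls are compact, which always holds when $X$ is compact. Open balls are denoted by $B(x,r)$.

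\begin{Def}
A family of functions $f^{(k)}:X^k\to X$, $k\geq1$, satisfies the \emph{Participation Condition} if for all $k$, all $i$ and all $x_1,\ldots,x_{k+1}\in X$,
$$d\big(f^{(k+1)}(x_1,\ldots,x_{k+1}),x_i\big)\leq d\big(f^{(k)}(x_1,\ldots,\hat x_i,\ldots,x_{k+1}),x_i\big),$$
with strict inequality whenever the right-hand side is not zero. Here $\hat x_i$ marks the omitted point. The family is \emph{unanimous} if $f^{(k)}(x,\ldots,x)=x$ for all $k$ and $x$.
\end{Def}

We usually drop the exponent $k$. Ch\`eze asks for the inequality only when $k\geq2$. For the existence of a family this makes no difference: the rules $f^{(2k)}(x_1,x_1,\ldots,x_k,x_k)$ then satisfy it for all $k\geq1$, and they inherit the other conditions considered in this paper.

A point $z$ of a polyhedron has a neighborhood which is a cone with apex $z$ over a compact polyhedron $L_z$, the link of $z$. This section is devoted to the following result.

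\begin{Thm}\label{thm:local}
Let $X$ be a polyhedron with any metric. Suppose that there are continuous unanimous rules $f^{(1)},f^{(2)},f^{(3)}$ satisfying the Participation Condition. Then for every $z\in X$ and every field $\FF$,
$$\sum_j\dim\tilde H^j(L_z;\FF)\leq1.$$
\end{Thm}

The idea can be seen on three segments joined at a point $z$, with the path metric. Take $x_1$ on the first leg, close to $z$. By continuity there are $x_2$ on the second leg and $x_3$ on the third with $f(x_1,x_2)=f(x_1,x_3)=z$. Now $f(x_1,x_2,x_3)$ must lie strictly inside the second leg to reward player 2, and strictly inside the third to reward player 3.

Unanimity cannot be dropped here. Attach a segment $[0,1]$ by its end $0$ to any polyhedron, distances to the segment being measured through $0$. Let $\pi$ be the retraction onto $[0,1]$ which sends the polyhedron to $0$. The rules $\big(\frac12+\sum_i\pi(x_i)\big)/(k+1)$ satisfy the Participation Condition.

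\begin{Def}
An \emph{approach map} is a continuous function $g:X^2\to X$ such that $g(x,x)=x$ for all $x$, and $d(g(x,y),y)<d(x,y)$ for $x\neq y$. We write $g_y=g(\cdot,y)$.
\end{Def}

For such a map, $g(x,y)=x$ if and only if $x=y$. Under the hypotheses of Theorem \ref{thm:local}, the following functions of $(x,y)$ are approach maps:
\begin{equation}\label{eq:four}
f(x,y),\qquad f(y,x),\qquad f(x,x,y),\qquad f(x,y,x).
\end{equation}

\begin{Lem}\label{lem:iter}
Let $g$ be an approach map, and let $C\subset X^2$ be a compact set stable under $(x,y)\mapsto(g(x,y),y)$. Then the iterates satisfy $d(g_y^j(x),y)\to0$ uniformly on $C$. If $d$ is proper, the convergence is uniform on every compact subset of $X^2$.
\end{Lem}

\begin{proof}
Let $\varepsilon>0$. On the compact set $C\cap\{d\geq\varepsilon\}$, one step lowers $d$ by at least some $\eta>0$, and no step raises $d$. Thus $d<\varepsilon$ after more than $\max_Cd/\eta$ steps. If $d$ is proper, every compact set lies in a stable compact set of the form $\{(x,y): y\in C',\ d(x,y)\leq R\}$.
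\end{proof}

Now we fix a point $z$ of a polyhedron $X$ and a coefficient field $\FF$. We view $L=L_z$ as a subpolyhedron of a unit sphere $S^{N-1}$ of larger dimension. We identify $z$ with $0\in\RR^N$ and a neighborhood of $z$ with $K=K_1$, where
$$K_\delta=\{tl: 0\leq t\leq\delta,\ l\in L\}.$$
Let $\rho:K\setminus\{0\}\to L$ be the radial projection. For an approach map $g$ and a small $\delta>0$ we set
$$\bar g:L\to L,\qquad \bar g(l)=\rho\big(g(0,\delta l)\big).$$
The homotopy class of $\bar g$ does not depend on $\delta$. The balls of $d$ may be very irregular. The next lemma shows that, in cohomology, a player still pulls the outcome in his or her own direction.

\begin{Lem}\label{lem:id}
For every approach map $g$, the map $\bar g$ induces the identity on $H^*(L)$.
\end{Lem}

\begin{proof}
Take $U=B(z,\sigma)$, with $\sigma$ so small that the closed ball is compact. The map $g_z$ sends $U$ into a compact subset of $U$, and $z$ is its only fixed point. By Lemma \ref{lem:iter}, some iterate sends $U$ into a cone $K_t\subset U$. So $g_z$ is nilpotent on the reduced homology of $U$, and by $(P_2)$ the fixed point $z$ has index 1.

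Let $r:\RR^N\to K$ be a retraction. Choose $\delta$ so small that $g(r(x),y)\in K$ for $|x|\leq3\delta$ and $y\in K_\delta$. We consider
$$\varphi(x,y)=x-g(r(x),y)\quad\text{on}\quad\Omega=\{(x,y): y\in K_\delta,\ 0<|x-y|\leq2\delta\}.$$
The function $\varphi$ does not vanish, because $\varphi(x,y)=0$ gives $x\in K$, then $g(x,y)=x$, then $x=y$. The set $\Omega$ deformation retracts onto the sphere $\{|x|=2\delta,\ y=0\}$, where the degree of $\varphi$ is the index computed above. Hence $\varphi$ is homotopic to $(x,y)\mapsto x-y$ as a map $\Omega\to\RR^N\setminus\{0\}$.

Choose $0<\varepsilon<\delta$ such that $|g(r(x),y)|>\varepsilon$ for $|x|\leq\varepsilon$ and $y\in\delta L$. Let $D\subset\RR^N$ be the closed ball of radius $\varepsilon$ about $0$, and let
$$A=\big((D\setminus K)\times K_\delta\big)\cup(D\times\delta L)\subset\Omega.$$
On $A$, the function $x-g(r(\tau x),y)$ does not vanish for $0\leq\tau\leq1$. Therefore $x-y$ and $x-g(0,y)$ are homotopic maps $A\to\RR^N\setminus\{0\}$. So they induce the same homomorphism from $H_N(D\times K_\delta,A)$ to $H_N(\RR^N,\RR^N\setminus\{0\})$.

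It follows that for $\xi\in H_*(K_\delta,\delta L)$, the images of $\xi$ in $H_*(K,K\setminus D)$ under the inclusion and under $g(0,\cdot)$ have the same pairing $(P_3)$ with every class of $H_*(D,D\setminus K)$. This pairing is perfect, so the two images are equal. Taking boundaries, $\bar g$ induces the identity on $\tilde H_*(L)$. Thus it does so on $H_*(L)$ and $H^*(L)$ when $L$ is connected.

When $L$ is not connected, the same conclusion holds. Indeed, $\bar g_*$ fixes the difference of any two components and sends components to components, so it fixes each component if $\FF=\mathbb Q$; and this last property does not depend on the field.
\end{proof}

We can now prove the theorem. As in the work of \cite{Farber} on motion planning, we use products of classes of the form $1\otimes a-a\otimes1$.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Choose $\delta>0$ such that $f^{(2)}$ and $f^{(3)}$ take values in $K$ when their arguments are in $K_\delta$. The maps \eqref{eq:four} are approach maps. So by compactness there are $0<\varepsilon\leq\eta\leq\delta$ such that, for all $l\in L$,
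\begin{align}
f(x,x',\delta l)\neq0\ \text{ and }\ f(x,\delta l,x')\neq0&\qquad\text{for }x,x'\in K_\eta,\label{eq:eta}\\
f(x,\eta l)\neq0&\qquad\text{for }x\in K_\varepsilon.\label{eq:eps}
\end{align}
To a point $(l_1,l_2,l_3,s,t)$ of $Q=L^3\times[0,1]^2$ we associate
$$x_1=\varepsilon l_1,\quad x_2=s\eta l_2,\quad x_3=t\eta l_3,\qquad p=f(x_1,x_2),\quad q=f(x_1,x_3).$$
Let $Y=\{p=q=0\}\subset Q$. We identify $\tilde H^*(L)$ with the classes vanishing at a base point, and we take homogeneous classes $a,b,c\in\tilde H^*(L)$. We write $a_i,b_i,c_i$ for their pullbacks by the coordinate $l_i$.

\emph{Two classes carried by $\{p=0\}$ and $\{q=0\}$.} The map $p$ does not vanish for $s=0$ or $s=1$. By Lemma \ref{lem:id}, $(\rho p)^*a=a_1$ on $\{s=0\}$. On $\{s=1\}$, \eqref{eq:eps} lets us shrink $x_1$ to $0$, and Lemma \ref{lem:id} gives $(\rho p)^*a=a_2$. Let $\partial:H^*(K\setminus\{0\})\to H^{*+1}(K,K\setminus\{0\})$ be the coboundary. The class
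$$\alpha=p^*\partial\rho^*a\in H^*(Q,\{p\neq0\})$$
thus restricts to $\pm(a_2-a_1)\iota_s$ on $(Q,\{s=0\text{ or }1\})$. Here $\iota_s$ is the generator of $H^1([0,1],\{0,1\})$ in the variable $s$. In the same way $\beta=q^*\partial\rho^*b$ restricts to $\pm(b_3-b_1)\iota_t$. The product $\alpha\beta$ belongs to $H^*(Q,Q\setminus Y)$.

\emph{A class vanishing near $Y$.} On $Y$ we have $x_3\neq0$ and $f(x_1,x_2)=0$. The Participation Condition for player 3 gives $f(x_1,x_2,w)\neq0$ for every $w\neq0$. So we can move $x_3$ radially to $\delta l_3$ and then, by \eqref{eq:eta}, shrink $x_1$ and $x_2$ to $0$, while the outcome stays in $K\setminus\{0\}$. Hence the map $\rho f(x_1,x_2,x_3):Y\to L$ is homotopic to $\rho f(0,0,\delta l_3)$. With player 2 in place of player 3, it is also homotopic to $\rho f(0,\delta l_2,0)$. By $(P_1)$ these two maps are homotopic on an open neighborhood $O$ of $Y$. By Lemma \ref{lem:id}, $c_2-c_3$ vanishes on $O$, so it comes from $H^*(Q,O)$.

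\emph{Conclusion.} The open sets $Q\setminus Y$ and $O$ cover $Q$, so $\alpha\beta(c_2-c_3)=0$ in $H^*(Q,Q\setminus Y)$. We restrict to the pair $(Q,L^3\times\partial[0,1]^2)$. The K\"unneth formula gives
$$(a_2-a_1)(b_3-b_1)(c_2-c_3)=0\quad\text{in }H^*(L^3).$$
The component of this product in $\tilde H^*(L)^{\otimes3}$ consists of the terms where all three indices occur. It is $a_2b_1c_3-a_1b_3c_2$. Therefore
$$b\otimes a\otimes c=\pm\,a\otimes c\otimes b.$$
With $c=a$, this shows that $a$ and $b$ cannot be linearly independent.
\end{proof}

A \emph{free face} of a complex is a simplex whose simplicial link is a single point. A complex is \emph{pure} if all its maximal simplices have the same dimension. A \emph{polyhedral homology $n$-manifold} is a pure complex of dimension $n$ in which the link of each $j$-simplex has the integral homology of $S^{n-j-1}$, with $S^{-1}=\emptyset$.

\begin{Cor}\label{cor:hom}
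Under the hypotheses of Theorem \ref{thm:local}, if $X$ has no free face then it is a polyhedral homology manifold.
\end{Cor}

\begin{proof}
Let $\Lambda$ be the link of a simplex. The link of an interior point of this simplex is an iterated suspension of $\Lambda$, so the bound of Theorem \ref{thm:local} holds for $\Lambda$. We prove by induction on $m=\dim\Lambda$ that $\Lambda$ is pure and has the integral homology of $S^m$. If $m\leq0$, then $\Lambda$ has at most two points and not exactly one, as required.

Let $m\geq1$. The links of the simplices of $\Lambda$ are links in $X$ of smaller dimension. They are pure, so each component of $\Lambda$ is pure. In a component of dimension $m$, each $(m-1)$-simplex lies in exactly two $m$-simplices, so the sum of the $m$-simplices is a nonzero class modulo 2. By the bound, $\Lambda$ has the homology of $S^m$ modulo 2. In particular it is connected, hence pure. Its integral homology has no torsion, since torsion of prime order $p$ would contribute at least 2 to the sum of the Betti numbers modulo $p$. This ends the induction. Finally $X$ is pure, because it is connected and its vertex links are pure.
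\end{proof}

\section{The No Show Paradox and Euclidean space}
Theorem \ref{thm:local} is local and says nothing about manifolds. In this section we obtain a global result with the help of two classical conditions. The second one is a topological form of a condition used by \cite{Young} and \cite{Myerson}. We write $x^{[m]}$ for $m$ copies of $x$.

\begin{Def}
A family satisfies the \emph{Pareto Condition} if, for every profile $(x_1,\ldots,x_k)$ with outcome $z$, there is no $w\in X$ such that $d(w,x_i)\leq d(z,x_i)$ for all $i$ with at least one strict inequality. It satisfies the \emph{Overwhelming Majority Condition} if
$$\lim_{m\to\infty}f(y_1,\ldots,y_k,x^{[m]})=x\qquad\text{for all }y_1,\ldots,y_k,x\in X.$$
\end{Def}

The Pareto Condition implies unanimity. Here is our main result.

\begin{Thm}\label{thm:main}
Let $X$ be a connected manifold without boundary, or a connected polyhedron without free faces. The following are equivalent.
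\begin{enumerate}
\item For some proper metric on $X$, there is a family of continuous rules satisfying the Participation, Pareto and Overwhelming Majority Conditions.
\item $X$ is homeomorphic to $\RR^n$ for some $n$.
\end{enumerate}
\end{Thm}

We begin with contractibility. We adapt the argument of \cite{Eckmann} on homotopy groups, with Lemma \ref{lem:iter} in place of anonymity.

\begin{Lem}\label{lem:contr}
Let $X$ be a polyhedron or a manifold, with a proper metric. If continuous unanimous rules $f^{(1)},f^{(2)}$ satisfy the Participation Condition, then $X$ is contractible.
\end{Lem}

\begin{proof}
Fix $z\in X$ and $j\geq1$. Let $A_1$ and $A_2$ be the endomorphisms of $\pi_j(X,z)$ induced by $f(\cdot,z)$ and $f(z,\cdot)$. Unanimity gives $\xi=A_1(\xi)A_2(\xi)$ for all $\xi$. By Lemma \ref{lem:iter}, every $\xi$ is killed by a power of $A_1$ and by a power of $A_2$. If $A_1(\xi)=1$, then $A_2(\xi)=\xi$, so $\xi=1$. Thus $A_1$ is injective. As every element is killed by a power of $A_1$, the group is trivial. We conclude with Whitehead's theorem.
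\end{proof}

In the next four lemmas we assume statement (1) of Theorem \ref{thm:main}. By Corollary \ref{cor:hom}, $X$ is a manifold or a polyhedral homology manifold, of some dimension $n$. It is contractible, hence orientable, so the degree theory $(P_4)$ applies. We set
$$g_m(x,y)=f(y,x^{[m]}).$$
These are approach maps. The functions $d(g_m(x,y),x)$ do not increase with $m$ by the Participation Condition, and they tend to $0$. By Dini's theorem,
\begin{equation}\label{eq:dini}
d(g_m(x,y),x)\to0\quad\text{uniformly on compact subsets of }X^2.
\end{equation}
This allows us to contract the balls, with parameters.

\begin{Lem}\label{lem:ball}
Let $S$ be a compact metric space. Let $a,b:S\to X$ and $R:S\to\RR$ be continuous, with $d(a(s),b(s))<R(s)$ for all $s$. Then there is a homotopy $h_t$ from $a$ to $b$ such that $h_t(s)\in B(b(s),R(s))$ for all $s$ and $t$.
\end{Lem}

\begin{proof}
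Let $\varepsilon=\min_S(R-d(a,b))$, and let $C$ be a compact set containing all the balls $B(b(s),R(s))$. Take $\delta$ for $C$ and $\varepsilon$ as in $(P_1)$. By \eqref{eq:dini}, choose $m$ with $d(g_m(x,y),x)<\delta$ on $C^2$. Put $a_0=a$ and $a_{j+1}=g_m(a_j,b)$. Then $d(a_j,b)\leq d(a,b)$, and $a_{j+1}$ is $\delta$-close to $a_j$. By Lemma \ref{lem:iter}, some $a_J$ is $\delta$-close to $b$. We join $a_0,\ldots,a_J,b$ successively by homotopies whose tracks have diameter less than $\varepsilon$.
\end{proof}

Fix $y\in X$. We introduce the notation
$$u=d(\cdot,y),\qquad W_c=W_c(y)=\{w\in X: u(w)>c\}.$$
The next lemma is the heart of the proof. The players who can hold the outcome at a point $z$ against $y$ form a set which can be contracted through points that $y$ finds worse than $z$. A degree argument carries this property to small loops near $z$.

\begin{Lem}\label{lem:key}
Let $z\neq y$ and let $O$ be an open neighborhood of $z$. Then
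\begin{enumerate}
\item[(a)] $O$ meets $W_{u(z)}$.
\end{enumerate}
Moreover, $z$ has an open neighborhood $U\subset O$ such that for every $c>0$:
\begin{enumerate}
\item[(b)] any two points of $U\cap W_c$ are joined by a path in $O\cap W_c$;
\item[(c)] every loop in $U\cap W_c$ is null-homotopic in $W_c$.
\end{enumerate}
\end{Lem}

\begin{proof}
Choose $\sigma>0$ with $B(z,3\sigma)\subset O$, and put $G=B(z,2\sigma)$. By \eqref{eq:dini} and $(P_1)$, we can fix $m$ such that $g_m(\cdot,y)$ is homotopic to the inclusion on $\overline G$, with tracks of diameter less than $\sigma$. Let $T:G\to X$ be the restriction of $g_m(\cdot,y)$. The tracks starting on the frontier of $G$ miss $B(z,\sigma)$. So, by $(P_4)$, for every connected open set $V\subset B(z,\sigma)$,
\begin{equation}\label{eq:deg}
T:T^{-1}(V)\to V\quad\text{is proper and has degree }1.
\end{equation}
For $x\in G$ and $w\in X$, the Pareto Condition for the profile $(y,x^{[m]})$ gives
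\begin{equation}\label{eq:pareto}
\begin{aligned}
d(w,x)<d(T(x),x)&\ \Longrightarrow\ u(w)>u(T(x)),\\
d(w,x)\leq d(T(x),x)&\ \Longrightarrow\ u(w)\geq u(T(x)).
\end{aligned}
\end{equation}

By \eqref{eq:deg}, the set $Y=T^{-1}(z)$ is compact and nonempty. It does not contain $y$, by unanimity. As $g_m$ is an approach map, $u(x)>u(z)$ for all $x\in Y$. This proves (a), and shows that $z\notin Y$.

\emph{Contraction of $Y$.} Fix $x_0\in Y$, and for $x\in Y$ set
$$q(x)=f(y,x_0^{[m]},x^{[m]}).$$
If either block of $m$ players abstains, the outcome is $z$. Adding the players of this block one at a time, the Participation Condition gives
$$d(q(x),x)<d(z,x)\qquad\text{and}\qquad d(q(x),x_0)<d(z,x_0).$$
By Lemma \ref{lem:ball}, $q$ is homotopic to the inclusion of $Y$ through the balls $B(x,d(z,x))$. It is also homotopic to the constant $x_0$ through the ball $B(x_0,d(z,x_0))$. All these balls lie in $W_{u(z)}$ by \eqref{eq:pareto}. By compactness, $Y$ contracts in $W_{c_1}$ for some $c_1>u(z)$. By $(P_1)$, some open neighborhood $Y'\subset G\cap W_{c_1}$ of $Y$ also contracts in $W_{c_1}$.

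Using properness in \eqref{eq:deg}, we choose a connected open neighborhood $U\subset B(z,\sigma)$ of $z$ such that $T^{-1}(U)\subset Y'$ and $u<c_1$ on $U$. If $c\geq c_1$, then $U\cap W_c$ is empty. So we suppose $c<c_1$, and then $Y'\subset O\cap W_c$.

\emph{Comparison of a map with its image.} Let $S$ be a point or a circle, and let $\alpha:S\to T^{-1}(U\cap W_c)$ be continuous. We claim that
\begin{equation}\label{eq:claim}
\alpha\text{ and }T\alpha\text{ are homotopic in }O\cap W_c.
\end{equation}
The closed ball with center $\alpha(s)$ and radius $d(\alpha(s),T\alpha(s))<\sigma$ lies in $O$, and it lies in $W_c$ by \eqref{eq:pareto}. Since $S$ is compact and $d$ is proper, this remains true when all the radii are increased by a small constant. Then Lemma \ref{lem:ball} gives the claim.

\emph{Proof of} (b). By \eqref{eq:deg}, some component of $T^{-1}(U)$ has nonzero degree, so it maps onto $U$. Two points of $U\cap W_c$ have preimages in this component. These preimages are joined by a path in $Y'$, and each of them is joined to its image by \eqref{eq:claim}.

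\emph{Proof of} (c). Let $V$ be a component of $U\cap W_c$, and let $\Gamma$ be the kernel of $\pi_1(V)\to\pi_1(W_c)$. Let $V_i$ be the components of $T^{-1}(V)$ with nonzero degree, and let $d_i$ be their degrees, so that $\sum_id_i=1$. A loop $\alpha$ in $V_i$ lies in $Y'$, so it is null-homotopic in $W_c$. By \eqref{eq:claim}, so is $T\alpha$. Hence the normal subgroup $\Gamma$ contains $T_*\pi_1(V_i)$, and by $(P_4)$ its index divides $d_i$. This index divides $\sum_id_i=1$, so $\Gamma=\pi_1(V)$.
\end{proof}

Now we pass from small loops to arbitrary loops. We use the classical method of redefining a map on a fine triangulation.

\begin{Lem}\label{lem:loops}
Let $c>0$. A loop in $W_c$ which is null-homotopic in $X\setminus\{y\}$ is null-homotopic in $W_c$.
\end{Lem}

\begin{proof}
Let $\gamma$ be such a loop, and let $b>0$ be the supremum of the numbers $c'$ such that $\gamma$ bounds a singular disc in $W_{c'}$. It is enough to show that $b>c$. Suppose that $b\leq c$, and consider the compact set $\Sigma=\{u=b\}$.

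By Lemma \ref{lem:key} and the Lebesgue number lemma, there are $\delta_1>0$ and $0<\delta_2\leq\delta_1/2$ with the following properties, for all $z\in\Sigma$ and all $c'>0$:
\begin{itemize}
\item every loop in $B(z,\delta_1)\cap W_{c'}$ is null-homotopic in $W_{c'}$;
\item any two points of $B(z,\delta_2)\cap W_{c'}$ are joined in $B(z,\delta_1/2)\cap W_{c'}$.
\end{itemize}
(For the second one, we apply (b) to the balls $O$ of radius $\delta_1/4$.) Choose $c'>b$ so close to $b$ that $\gamma$ lies in $W_{c'}$, and that:
\begin{itemize}
\item every point of $\Sigma$ is at distance less than $\delta_2/4$ from $W_{c'}$;
\item every point where $|u-b|\leq c'-b$ is at distance less than $\delta_2/4$ from $\Sigma$.
\end{itemize}
This is possible by (a), by the compactness of $\Sigma$ and by the properness of $d$.

The loop $\gamma$ bounds a disc $\Delta$ in $W_{2b-c'}$. Triangulate its domain so that the image of each simplex has diameter less than $\delta_2/4$. We call a closed simplex \emph{bad} if its image is not contained in $W_{c'}$. The other simplices form a subcomplex containing the boundary, and we do not change $\Delta$ there. The image of a bad simplex $\tau$ lies in $B(z_\tau,\delta_2/2)$ for some $z_\tau\in\Sigma$.

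First we move the image of each bad vertex by less than $\delta_2/2$ into $W_{c'}$. The ends of a bad edge $e$ are then sent into $B(z_e,\delta_2)\cap W_{c'}$, and we join them in $B(z_e,\delta_1/2)\cap W_{c'}$. If $e$ is a bad edge of a triangle $\tau$, then $d(z_e,z_\tau)<\delta_2$. So the boundary of each bad triangle $\tau$ is now sent into $B(z_\tau,\delta_1)\cap W_{c'}$, and we fill it in $W_{c'}$. Thus $\gamma$ bounds a disc in $W_{c'}$, which contradicts $c'>b$.
\end{proof}

\begin{Lem}\label{lem:pi1}
Suppose $n\geq3$. Then $X$ is simply connected at infinity. If $X$ is a polyhedron, the link of each vertex is simply connected.
\end{Lem}

\begin{proof}
The points $y$ having a neighborhood homeomorphic to $\RR^n$ are dense in $X$. For such a point, $X\setminus\{y\}$ is simply connected by van Kampen's theorem. By Lemma \ref{lem:loops}, every loop in $W_c(y)$ is null-homotopic in $W_c(y)$. The closed balls about $y$ are compact and exhaust $X$, so the first assertion follows.

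Let $z$ be a vertex. Choose $r$ such that $B(z,2r)$ lies in the open star of $z$. Let $\gamma$ be a loop in $B(z,r)\setminus\{z\}$. Take $y\neq z$ as above, so close to $z$ that $\gamma$ lies in $W_c(y)$ for $c=d(y,z)$. Then $\gamma$ bounds a disc $\Delta$ in $W_c(y)\subset X\setminus\{z\}$.

It remains to make this disc small. Put $h=f(z,\cdot)$. For $w\neq z$, the Participation Condition gives
$$d(h(w),z)<d(w,z)\qquad\text{and}\qquad d(h(w),w)<d(w,z).$$
So $h$ maps $X\setminus\{z\}$ into itself, and $B(z,r)\setminus\{z\}$ into itself. Lemma \ref{lem:ball}, with $R=d(\gamma,z)$, shows that $\gamma$ and $h\gamma$ are homotopic in $B(z,2r)\setminus\{z\}$. By induction the same holds for $\gamma$ and $h^j\gamma$. For large $j$, the disc $h^j\Delta$ lies in $B(z,r)\setminus\{z\}$ by Lemma \ref{lem:iter}. Hence $\gamma$ is null-homotopic in the star of $z$ with $z$ removed. This space deformation retracts onto the link, and every loop of the link can be pushed radially into $B(z,r)$. The link is connected, being a homology $(n-1)$-sphere, so it is simply connected.
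\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $\RR^n$ with the Euclidean metric, consider the arithmetic mean. A new player moves it along the segment towards his or her point, so the Participation Condition holds. It minimizes $\sum_i|w-x_i|^2$, which gives the Pareto Condition. The Overwhelming Majority Condition is clear. Thus (2) implies (1).

Assume (1). By Corollary \ref{cor:hom} and Lemma \ref{lem:contr}, $X$ is a contractible manifold or polyhedral homology manifold of dimension $n$. By Lemma \ref{lem:pi1} and $(P_5)$, it is a manifold in both cases. By Lemma \ref{lem:pi1} and $(P_6)$, it is homeomorphic to $\RR^n$.
\end{proof}

\section{The No Show Paradox in dimension at most two}
When free faces are allowed, some spaces which are not manifolds, even with boundary, escape the paradox. In this section we list all the compact polyhedra of dimension at most two that escape it. The Pareto and Overwhelming Majority Conditions are not needed as hypotheses.

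\begin{Def}
Take finitely many disjoint arcs and closed discs. Identify some of their boundary points in pairs, each point being used at most once. The result is a \emph{tree of cells} if the graph with one vertex for each piece and one edge for each pair is a tree.
\end{Def}

For example, a disc with three segments attached at three different boundary points is a tree of cells. Three segments attached at one point do not form a tree of cells.

\begin{Thm}\label{thm:dim2}
Let $X$ be a compact connected polyhedron of dimension one or two. The following are equivalent.
\begin{enumerate}
\item For some metric, there are continuous unanimous rules $f^{(1)},f^{(2)},f^{(3)}$ satisfying the Participation Condition.
\item $X$ is homeomorphic to a tree of cells.
\item For some metric, there is a family of continuous anonymous rules satisfying the Participation, Pareto and Overwhelming Majority Conditions.
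\end{enumerate}
\end{Thm}

The rule will be the barycenter, for a metric in which it does not stick.

\begin{Lem}\label{lem:bary}
Let $X$ be a compact CAT(0) space. Suppose that for every $z\in X$ and every finite set $P\subset X\setminus\{z\}$, there are unit vectors $e_p$, $p\in P$, in a Euclidean space, with $e_p\cdot e_q=\cos\angle_z(p,q)$. Then the barycenter has the properties listed in statement (3).
\end{Lem}

\begin{proof}
The barycenter $z$ of $x_1,\ldots,x_k$ is the unique minimizer of $\Phi=\sum_id(\cdot,x_i)^2$, see $(P_7)$. Anonymity and the Pareto Condition are immediate. Continuity and the Overwhelming Majority Condition follow from uniqueness and compactness.

Add a player $y$, and let $z'$ be the new barycenter. We have
$$\Phi(z)\leq\Phi(z')\qquad\text{and}\qquad\Phi(z')+d(z',y)^2\leq\Phi(z)+d(z,y)^2.$$
Hence $d(z',y)\leq d(z,y)$, and by uniqueness the inequality is strict if $z'\neq z$.

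Suppose that $z'=z$. We must show that $y=z$. For $p\in\{x_1,\ldots,x_k,y\}$, put $v_p=d(z,p)e_p$ if $p\neq z$, and $v_p=0$ otherwise. The derivative of $\Phi$ at $z$ along the geodesic to $x_j$ is nonnegative. By $(P_7)$ this gives $\big(\sum_iv_{x_i}\big)\cdot v_{x_j}\leq0$. Summing over $j$, we get $\sum_iv_{x_i}=0$. The same argument for the larger profile gives $\sum_iv_{x_i}+v_y=0$. Thus $v_y=0$, that is, $y=z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim2}]
Clearly (3) implies (1).

Assume (1). By Theorem \ref{thm:local}, applied at the midpoint of an edge, each edge lies in at most two triangles. So the components of a vertex link are points, arcs or circles. By Theorem \ref{thm:local} again, such a link is a circle, or it has at most two components and each of them is a point or an arc. We split each vertex with a disconnected link into two vertices. The components of the new complex are single edges and compact surfaces. We recover $X$ by identifying boundary points in disjoint pairs. Thus $X$ has the homotopy type of the wedge of the pieces and of the gluing graph. By Lemma \ref{lem:contr}, $X$ is contractible. So the graph is a tree and each surface is a disc. This proves (2).

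Assume (2). We realize each arc as a segment. We realize each disc as a plane Jordan domain whose boundary is smooth except at the gluing points, near which the domain is congruent to the cusp $\{(s,t):s\geq0,\ |t|\leq s^2\}$. We give $X$ the resulting length metric. It is CAT(0) by $(P_7)$.

We check the hypothesis of Lemma \ref{lem:bary}. Let $\gamma_p$ be the unit speed geodesic from $z$ to $p$. If $z$ is not a gluing point, it lies in a single piece, and $d(a,b)/|a-b|\to1$ when distinct points $a,b$ tend to $z$. Along some sequence $t\to0$, the vectors $(\gamma_p(t)-z)/t$, $p\in P$, tend to unit vectors $e_p$. Then
$$2\sin\tfrac12\angle_z(p,q)=\lim_{t\to0}d(\gamma_p(t),\gamma_q(t))/t=|e_p-e_q|,$$
as required. If $z$ is a gluing point, two geodesics entering the same piece are at distance $o(t)$ at time $t$, because of the cusp, so their angle is $0$. Two geodesics entering different pieces make the angle $\pi$. There are exactly two pieces at $z$, so we can take $e_p=\pm1\in\RR$. This proves (3).
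\end{proof}

\section*{Appendix: Tools from topology and geometry}
We state here the classical results used in the proofs.\\

\noindent$(P_1)$ Polyhedra, manifolds and their open subsets are absolute neighborhood retracts, and have the homotopy type of CW complexes; see \citep{Hu}. Let $X$ be such a space. For each compact $C\subset X$ and each $\varepsilon>0$ there is $\delta>0$ such that any two $\delta$-close maps into $C$ are homotopic in $X$, with tracks of diameter less than $\varepsilon$. If two maps from a metric space to $X$ are homotopic on a closed subset, then they are homotopic on a neighborhood of this subset.\\

\noindent$(P_2)$ \emph{Lefschetz--Hopf theorem} \citep[Chapter VII]{Dold}. Let $U$ be an open subset of a finite-dimensional polyhedron, and let $h:U\to U$ have its image in a compact subset of $U$. Then the fixed point index of $h$ equals its Lefschetz number. If a neighborhood of an isolated fixed point is a retract of $\RR^N$, with retraction $r$, the index of this point is the local degree of $x\mapsto x-h(r(x))$.\\

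\noindent$(P_3)$ \emph{Alexander duality} \citep[Chapter VIII]{Dold}. Let $K\subset\RR^N$ be the cone over a nonempty subpolyhedron $L\subsetneq S^{N-1}$. Let $D$ be a closed ball about $0$ of radius less than 1. The cross product, followed by the map $(x,y)\mapsto x-y$, gives a perfect pairing
$$H_i(D,D\setminus K;\FF)\otimes H_{N-i}(K,K\setminus D;\FF)\to H_N(\RR^N,\RR^N\setminus\{0\};\FF)=\FF.$$
Up to sign, it is the linking pairing of $\tilde H_{i-1}(S^{N-1}\setminus L)$ with $\tilde H_{N-i-1}(L)$.\\

\noindent$(P_4)$ \emph{Degree.} Let $X$ be an oriented manifold or polyhedral homology manifold. Let $h:M\to V$ be a proper map between open subsets of $X$, with $V$ connected. Its degree is the sum of its degrees on the components of $M$, and only finitely many of these are nonzero. Suppose that a component $M_i$ has degree $d_i\neq0$. Then $h(M_i)=V$, and $h_*\pi_1(M_i)$ has finite index in $\pi_1(V)$, dividing $d_i$. One sees this by lifting $h$ to the corresponding covering of $V$ and adding the degrees over the sheets.

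Moreover, let $G$ be open with compact closure. Suppose that $h:\overline G\to X$ is homotopic to the inclusion by a homotopy which keeps the frontier of $G$ out of $V$. Then $h:G\cap h^{-1}(V)\to V$ is proper and has degree 1. See \citep{Epstein} and \citep[Chapter VIII]{Dold}. These facts use only the local homology groups and Poincar\'e duality, which are the same for polyhedral homology manifolds as for manifolds.\\

\noindent$(P_5)$ A polyhedral homology $n$-manifold is a topological manifold if $n\leq2$, or if $n\geq3$ and all its vertex links are simply connected. This is due to R.~D.~Edwards for $n\geq5$ and to Freedman for $n=4$; see \citep[Section 10.4]{Davis}.\\

\noindent$(P_6)$ A space is \emph{simply connected at infinity} if each compact set $C$ lies in a compact set $C'$ such that all loops outside $C'$ are null-homotopic outside $C$. A contractible $n$-manifold without boundary is homeomorphic to $\RR^n$ if $n\leq2$, or if $n\geq3$ and it is simply connected at infinity. This is due to Stallings, Luft and Siebenmann for $n\geq5$, and to Freedman for $n=4$. For $n=3$ it follows from work of C.~H.~Edwards and Perelman's proof of the Poincar\'e conjecture. See the survey of \cite{Guilbault}.\\

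\noindent$(P_7)$ A closed plane Jordan domain with piecewise smooth boundary is CAT(0) for its length metric \citep[Theorem 2.1]{Bishop}. Two CAT(0) spaces glued at one point form a CAT(0) space. In a CAT(0) space, the unit speed geodesics $\gamma_p,\gamma_q$ from $z$ to points $p,q\neq z$ satisfy
$$\lim_{t\to0}\frac{d(\gamma_p(t),\gamma_q(t))}{t}=2\sin\tfrac12\angle_z(p,q),\qquad \frac{d}{dt}\Big|_{t=0^+}d(\gamma_p(t),q)=-\cos\angle_z(p,q);$$
see \citep[Chapters II.3 and II.11]{BH}. If the space is complete, $\sum_id(\cdot,x_i)^2$ has a unique minimizer \citep[Proposition 4.3]{Sturm}.

\end{document}
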